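# When Double Rounding to Nearest Is Correct: Scaled Intermediates and Exact Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Software that simulates a narrow floating-point format often computes in a wider one and rounds again. Saiki, Zorn, Richey, and Tatlock give rules under which this double rounding is correct on every real number. No rule has round-to-nearest-even (RNE) as its intermediate, and they show that extra precision cannot repair this.

We show that one multiplicative constant does repair it. Take binary floating-point formats of precisions $q>p\ge2$ without overflow, both with subnormals or both without a minimum exponent. A constant $\lambda$ with $\mathrm{RN}_p(\mathrm{RN}_q(\lambda x)/\lambda)=\mathrm{RN}_p(x)$ for all real $x$ exists if and only if $q\ge 2p+1$. For $q\ge2p+2$, under range conditions that the IEEE 754 formats satisfy, the division may itself be rounded and overflow is allowed.

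We prove two further tight results. First, suppose a black-box RNE kernel computes a homogeneous function, exponents are unbounded, and $q>p\ge3$. To serve precision $p$, the kernel needs exactly $p+3$ bits if the inputs have fewer than $p$ bits, and exactly $2p$ bits if they have $p$. No precision suffices for wider inputs. Second, without scaling or overflow, we determine all pairs of worst-case errors that a rule with a given number of guard bits can attain, over all deterministic rounding modes. The least possible intermediate error is $2/3$ of a unit in the last place.

## 1 Introduction

Number formats are multiplying faster than libraries can implement them. *Double rounding* offers a shortcut: compute each result once in a wide *host* format, then round it to the *target*. The shortcut is correct when the two roundings agree with a single rounding to the target.

Saiki et al. [1] study the sixteen pairings of four modes: nearest-even (RNE), toward zero (RTZ), away from zero (RAZ), and round to odd (RTO). Six pairings are correct once the host contains the target with at most two guard bits. The other ten fail however wide the host is, and they include every pairing with an RNE intermediate.

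This is unfortunate, because RNE is the mode that most hardware and libraries supply. Classical theorems rescue it for $+,-,\times,\div,\sqrt{\ }$ at about twice the precision [2, 3, 4]. They do not extend to fused multiply-add (FMA) or to three-term sums. The library of [1] therefore emulates RTO, using status flags, software arithmetic, or error-free transformations. This leaves a question: *how close to round-to-nearest can a correct intermediate be?*

The answer depends on an assumption made in a footnote of [1, §4.1]. A format's spacing could be any constant times a power of two, and that constant is fixed at 1 for simplicity. We show that with a different constant the intermediate can be RNE itself. With the constant 1, every rule in the style of [1] has intermediate error at least $2/3$ of a unit in the last place (ulp).

We make the following contributions:

- We characterize all scale factors that make RNE–RNE double rounding correct between two floating-point formats. For $q>p\ge2$ they exist exactly when $q\ge2p+1$. We also give a version that uses only host operations and covers subnormals and overflow (Section 4).
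- We determine how many calls to a black-box RNE kernel for a homogeneous function are needed, for all input precisions and all $q>p\ge3$, with unbounded exponents (Section 5).
- For unscaled formats without overflow, we determine the exact trade-off between the errors of the intermediate and final modes (Section 6).

Section 7 states limitations, and Section 8 discusses related work. Appendix A contains the proofs.

## 2 Overview

Suppose we want a binary16 FMA and have a binary32 one. Consider
$$3\times683+2^{-24}=2049+2^{-24}.$$
The neighboring binary16 values are 2048 and 2050, so the correct result is 2050. The binary32 FMA returns 2049. Converting this to binary16 breaks a tie that the exact result did not have, and gives 2048.

The trouble is that 2049 is a *midpoint* of the target but a *value* of the host. Numbers on both sides of it collapse onto it. Multiplying by a suitable odd constant turns it into a midpoint of the host:

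```python
def fma16(a, b, d):        # finite binary16 inputs; every rounding is RNE
  L = 8189 * 2**-125       # a binary32 constant; 8189 = 2**13 - 3
  z = fma32(mul32(L, a), b, mul32(L, d))
  return to_binary16(div32(z, L))
```

Both multiplications are exact. Ignore the power of two, which serves to line up the subnormal ranges. The midpoint becomes $8189\times2049=16779261$. This is an odd 25-bit integer, hence a binary32 midpoint, and the small addend now pushes the FMA up to $16779262$.

The exact quotient is $2049+1/8189$. Since $1/8189>2^{-13}$, the division rounds to $2049+2^{-12}$, and the conversion gives 2050.

The same constant works for every midpoint, and it sends true ties the right way. The program is therefore correctly rounded on all finite inputs, with no branch, flag, or mode change. We now ask when such a constant exists, and what is possible when it does not.

## 3 Where Does a Rounding Decide?

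### 3.1 Formats

We use the abstract format of [1], writing its unbounded instances as
$$\mathcal A(p,e)=\{n\cdot2^j : n,j\in\mathbb Z,\ |n|<2^p,\ j\ge e\}.$$
Either $p=\infty$ (fixed point) or $e=-\infty$ (no minimum exponent) is allowed, but not both. The bounded format $\mathcal A(p,e,b)$ keeps the values of magnitude at most $b$, where $b$ is representable. To round to it, we round to $\mathcal A(p,e)$ and replace any result of magnitude above $b$ by $\pm\infty$.

A *gap* is the closed interval between two adjacent values, and a *midpoint* is the center of a gap. The gap around an unrepresentable $x$ has the form $[n2^j,(n+1)2^j]$, where
$$j=\max(\lfloor\log_2|x|\rfloor-p+1,\ e).\tag{1}$$

Through Section 5, the target is $F_1=\mathcal A(p,e_1)$ and the host is $F_2=\mathcal A(q,e_2)$, with $2\le p<q<\infty$ and $k=q-p$. The exponents $e_1,e_2$ are both finite or both $-\infty$. We write $\mathrm{RN}_i$ for RNE rounding to $F_i$.

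### 3.2 Midpoints

**Lemma 3.1.** *For $2\le p<\infty$, the positive midpoints of $\mathcal A(p,e)$ are the numbers $M2^{j-1}$ such that $M$ is odd, $0<M<2^{p+1}$, $j\ge e$, and either $M>2^p$ or $j=e$. The neighbors of this midpoint are $(M\pm1)2^{j-1}$. RNE rounds it down if $M\equiv1\pmod4$ and up otherwise.*

We say that $\lambda>0$ *aligns* a positive midpoint $m$ of $F_1$ if $\lambda m$ is a midpoint of $F_2$ and the two ties break in the same direction. An aligned midpoint can be read off the intermediate result. An unaligned one cannot.

**Lemma 3.2.** *Let $m>0$ be a midpoint of $F_1$. Put $\sigma=1$ if $m$ rounds down and $\sigma=-1$ otherwise, so that $\mathrm{RN}_1(m+\sigma\eta)\ne\mathrm{RN}_1(m)$ for all $\eta>0$.*

*(a) If $\lambda$ aligns $m$, then for every real $x$, $\ \mathrm{RN}_1(x)>m\iff\mathrm{RN}_2(\lambda x)>\lambda m$.*

*(b) Otherwise, $\mathrm{RN}_2(\lambda(m+\sigma\eta))=\mathrm{RN}_2(\lambda m)$ for all sufficiently small $\eta>0$.*

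## 4 Scaled Double Rounding

### 4.1 Safe Scales

Call $\lambda>0$ a *safe scale* if
$$\mathrm{RN}_1\big(\mathrm{RN}_2(\lambda x)/\lambda\big)=\mathrm{RN}_1(x)\qquad\text{for all }x\in\mathbb R .$$
This is ordinary RNE–RNE double rounding through the format $\lambda^{-1}F_2$.

**Theorem 4.1.** *For $\lambda>0$, the following are equivalent.*

1. *$\lambda$ is a safe scale.*
2. *$\mathrm{RN}_1(x)$ is some function of $\mathrm{RN}_2(\lambda x)$.*
3. *$\lambda$ aligns every positive midpoint of $F_1$.*
4. *$\lambda=c2^s$ for integers $c$ and $s$, with $s=e_2-e_1$ if the exponents are finite, and*
$$c\equiv1\pmod 4,\qquad c(2^p+1)>2^q,\qquad c(2^{p+1}-1)<2^{q+1}.$$

*A safe scale exists if and only if $q\ge2p+1$, and then $c=2^k+1$ works. The choice $c=2^k-3$ works if and only if $q\ge2p+2$. Every safe scale satisfies $\lambda F_1\subseteq F_2$.*

The inequalities say that $c$ turns every odd $(p+1)$-bit integer into a $(q+1)$-bit integer. This confines $c$ to an interval around $2^k$ whose length is about $2^{k-p}$. Only when $k>p$ does the interval contain an integer that also preserves the direction of ties.

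The last assertion of the theorem says that $\lambda^{-1}F_2$ contains the target. So the impossibility result of [1, §5.2] does not follow from containment alone. It needs the intermediate format to be dyadic.

With unbounded exponents, the bound $2p+1$ is already necessary for three-term sums. The proof uses only midpoints $m$ and points $m\pm\eta$, where $\eta$ may be a power of two. Each of these is a sum of three values of $F_1$.

### 4.2 Using Only Host Operations

Theorem 4.1 divides exactly, whereas a program rounds the quotient to $F_2$. Choosing $c$ just *below* $2^k$ makes this third rounding harmless, because the quotient then stays more than half a host ulp from every target midpoint.

**Theorem 4.2.** *Let $F_1=\mathcal A(p,e_1,b_1)$ and $F_2=\mathcal A(q,e_2,b_2)$ have finite parameters, with $p\ge2$ and overflow to $\pm\infty$. Let $T$ be the first midpoint of $\mathcal A(p,e_1)$ above $b_1$. The following rule is sound:*
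$$\frac{q\ge2p+2\qquad e_2\le e_1-k\qquad b_2\ge T\qquad\lambda=(2^k-3)\,2^{e_2-e_1}}{\forall x\in\mathbb R:\quad\mathrm{RN}_1\Big(\mathrm{RN}_2\big(\mathrm{RN}_2(\lambda x)/\lambda\big)\Big)=\mathrm{RN}_1(x)}\quad\text{(rnd-Scaled)}$$

The premise on $b_2$ is the one that [1] requires for RTO–RNE. All premises hold for the pairs below, and in each case $\lambda$ is a host value.

| Target | $(p,e_1)$ | Host | $(q,e_2)$ | $\lambda$ |
|---|---|---|---|---|
| bfloat16 | $(8,-133)$ | binary32 | $(24,-149)$ | $(2^{16}-3)\,2^{-16}$ |
| TensorFloat-32 | $(11,-136)$ | binary32 | $(24,-149)$ | $(2^{13}-3)\,2^{-13}$ |
| binary16 | $(11,-24)$ | binary32 | $(24,-149)$ | $(2^{13}-3)\,2^{-125}$ |
| binary32 | $(24,-149)$ | binary64 | $(53,-1074)$ | $(2^{29}-3)\,2^{-925}$ |
| binary64 | $(53,-1074)$ | binary128 | $(113,-16494)$ | $(2^{60}-3)\,2^{-15420}$ |

### 4.3 The Other Pairings

**Proposition 4.3.** *Let $rm_2$–$rm_1$ be one of the nine pairings other than RNE–RNE that [1] shows to be unsound. For no $\lambda>0$ is the $rm_1$-rounding of $x$ to $F_1$ a function of the $rm_2$-rounding of $\lambda x$ to $F_2$.*

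Scaling thus rescues exactly one of the ten pairings, the one in which both modes are the default.

## 5 Reusing a Round-to-Nearest Kernel

To use a safe scale, we need a rounding of $\lambda f$ from a kernel that rounds $f$. This is possible whenever the scale can be moved onto the inputs.

Call $f(u,w)$ *homogeneous in $u$* if $f(\lambda u,w)=\lambda f(u,w)$ for all $\lambda>0$. Here $u$ and $w$ are tuples, and $w$ may be empty. Examples include FMA, $ab+cd$, sums, means, dot products, Euclidean norms, and determinants (scaling one row).

**Corollary 5.1.** *Assume the premises of Theorem 4.2. Let $f$ be real-valued and homogeneous in $u$, and let $K=\mathrm{RN}_2\circ f$. If $u$ and $w$ have finite entries in $F_1$, then $\lambda u$ and $w$ have entries in $F_2$, and*
$$\mathrm{RN}_1\big(\mathrm{RN}_2(K(\lambda u,w)/\lambda)\big)=\mathrm{RN}_1(f(u,w)).$$

Could several calls, chosen adaptively, make do with less precision? To answer this, take $e_1=e_2=-\infty$ and fix $n\ge2$. Following the multi-precision setting of [1], let the inputs have their own precision $r\ge1$.

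A *kernel algorithm* receives $x\in\mathcal A(r,-\infty)^n$. It may call $K=\mathrm{RN}_2\circ f$ at any points of $F_2^n$, and it may compute exactly between calls. It is deterministic. For every $f:\mathbb R^n\to\mathbb R$ that is homogeneous in its whole argument, it must halt with $\mathrm{RN}_1(f(x))$.

**Theorem 5.2.** *Let $q>p\ge3$. The table gives the least worst-case number of calls made by a kernel algorithm. "Impossible" means that no kernel algorithm exists, however many calls it makes.*

| | $q\le p+2$ | $p+3\le q<2p$ | $q=2p$ | $q\ge2p+1$ |
|---|---|---|---|---|
| $r<p$ | impossible | 2 | 2 | 1 |
| $r=p$ | impossible | impossible | 2 | 1 |
| $r>p$ | impossible | impossible | impossible | impossible |

A scale must be long enough to lift a midpoint to $q+1$ bits, yet short enough to keep every input within $q$ bits. This is why single bits of input precision move the threshold from $p+3$ to $2p$ to infinity.

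The first row is the usual case in machine learning, where narrow inputs feed a wider result. There a 53-bit RNE kernel serves RNE targets up to $p=50$, one bit short of the 51 that [1] obtains from an RTO kernel.

## 6 Accuracy Without Scaling

We now keep the dyadic formats of [1], including fixed point, and vary the modes instead. A *mode* assigns to each format $\mathcal A(p,e)$ a map that fixes its values and sends every other real to an endpoint of its gap. We assume neither monotonicity nor symmetry. The mode has *error at most $\varepsilon$* if it never moves a point by more than $\varepsilon$ times the length of its gap.

A *rule with $g$ guard bits* is a pair of modes, intermediate and final. Its double rounding through $\mathcal A(p_2,e_2)$ to $\mathcal A(p_1,e_1)$ must be correct whenever $p_2\ge p_1+g$ and $e_2\le e_1-g$. The six rules of [1] have $g\le2$, and all six have intermediate error 1.

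Write $\|t\|$ for the distance from $t$ to the nearest integer, and let
$$\Gamma=\{t\in(0,\tfrac13]:\ \|2^it\|\ge t\text{ for all integers }i\ge0\}.$$

**Theorem 6.1.** *Let $g\ge1$ and $\varepsilon_2<1$. A rule with $g$ guard bits, intermediate error at most $\varepsilon_2$, and final error at most $\varepsilon_1$ exists if and only if some $t\in\Gamma$ satisfies*
$$\varepsilon_2\ge1-t\qquad\text{and}\qquad\varepsilon_1\ge\tfrac12+2^{-g}t .$$

No number of guard bits brings the intermediate error below $2/3$. A final rounding to nearest forces it to be 1, so in this respect the RTO–RNE rule cannot be improved.

Between these extremes the frontier has holes. The two largest elements of $\Gamma$ are $1/3$ and $1/5$, since $|4t-1|<t$ between them. With two guard bits, the first two optimal pairs $(\varepsilon_2,\varepsilon_1)$ are therefore $(2/3,\,7/12)$ and $(4/5,\,11/20)$. Allowing an intermediate error of $0.79$ gains nothing over $2/3$.

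The error $2/3$ is attained even by a single mode with no guard bits. Let *round at thirds* cut each gap $[n2^j,(n+1)2^j]$ at two thirds of its length from the even multiple of $2^j$. Each point goes to the endpoint on its side, and the cut itself goes away from zero. Apart from ties, this is truncation of the non-adjacent form [11, 12].

**Proposition 6.2.** *For unbounded formats $F_1\subseteq F_2$, double rounding at thirds is correct. Its error $2/3$ is the least of any mode with this property.*

## 7 Limitations and Future Work

A safe scale depends on the target. One kernel serves many targets, but each needs its own call, whereas one RTO result serves them all. The scaled rule covers only RNE targets. It also relies on gradual underflow in the host, so it cannot be used with flush-to-zero.

Corollary 5.1 needs homogeneity and does not apply to functions such as $\exp$. The lower bounds of Theorem 5.2 concern black-box use. An algorithm that knows a formula for $f$ can do better, for example with error-free transformations.

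Like [1], we model a single zero. Our proofs are not mechanized, and we have not measured running times. A natural next step is to add rnd-Scaled to the rewriting strategy of [1] and measure when its division is cheaper than emulating RTO.

## 8 Related Work

*Double rounding to nearest.* Figueroa [2] shows that $2p+2$ bits suffice for the five basic operations on $p$-bit operands. Roux [3] and Rump [4] extend this to underflow, other radices, and other modes. FloatLib [5] mechanizes conditions for addition, subtraction, and multiplication. These results rely on the exact result staying away from midpoints unless it equals one. Theorem 4.2 needs no such separation. It covers every real number at the same precision $2p+2$.

*Round to odd.* Boldo and Melquiond [6] prove the RTO–RNE rule and use it to emulate FMA. Saiki et al. [1] extend it to more formats and modes, and their Figure 8 and Table 2 are our starting point. OddDot [7] builds a dot product natively in RTO, partly because an RNE result cannot safely be rounded again. Graillat, Muller, and Ogita [8] round $ab+cd$ and related expressions correctly in the working precision, using error-free transformations and a midpoint test. Their method needs no wider format but is specific to those expressions.

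*Odd multipliers.* In an odd radix, midpoints remain midpoints as digits are added, a known source of good double-rounding behavior [3, 9]. A safe scale produces the same effect inside binary arithmetic. The multiplier $2^k+1$ is familiar from Veltkamp's splitting [10], where it is applied to a number that is already a floating-point value. We know of no earlier form of Theorems 4.1, 4.2, or 5.2.

*Signed digits.* RN-representations [9] make repeated rounding to nearest consistent by storing an extra bit with each value. Our intermediates carry no such state. The non-adjacent form is due to Reitwiesner [11], and Schoenbaum [12] uses its truncation as a rounding. The mode in Proposition 6.2 is therefore not new. Our contribution is its optimality and the full frontier of Theorem 6.1.

*The set $\Gamma$.* Up to the reflection $t\mapsto1-t$ and an endpoint, $\Gamma$ is the set that Allouche and Cosnard [13] introduced in the study of unimodal maps. It is uncountable and has measure zero [14]. Our proofs use neither fact.

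## 9 Conclusion

Between dyadic formats, a guard-bit rule for double rounding has intermediate error at least $2/3$ ulp, and a full ulp if the final rounding is to nearest. An odd scale factor removes this cost between floating-point formats from exactly $2p+1$ bits onward. For homogeneous operations, existing RNE kernels can therefore serve narrower RNE formats without emulating round to odd.

## A Proofs

### A.1 Midpoints

**Proof of Lemma 3.1.** The nonnegative gaps are $[n2^j,(n+1)2^j]$ with $j\ge e$ and $0\le n<2^p$, where $n\ge2^{p-1}$ unless $j=e$. Put $M=2n+1$. The lower endpoint has significand $n$, which is even exactly when $M\equiv1\pmod4$. ∎

**Proof of Lemma 3.2.** (a) If the ties break down, both sides are equivalent to $x>m$. If they break up, both are equivalent to $x\ge m$.

(b) If $\lambda m$ is not a midpoint of $F_2$, then $\mathrm{RN}_2$ is constant near it. Otherwise its tie breaks opposite to that of $m$, that is, in direction $\sigma$. A small move in that direction leaves the result unchanged. ∎

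### A.2 Scaled Double Rounding

**Proof of Theorem 4.1.** The implication $1\Rightarrow2$ is immediate, and $2\Rightarrow3$ follows from Lemma 3.2(b).

*$3\Rightarrow1$.* Let $y=\mathrm{RN}_2(\lambda x)/\lambda$, and let $m$ be a positive midpoint of $F_1$. Since $\lambda m\notin F_2$, we have $y\ne m$. By Lemma 3.2(a),
$$\mathrm{RN}_1(y)>m\iff y>m\iff\mathrm{RN}_1(x)>m .$$
Applying this to $-x$ handles the negative midpoints. So no midpoint separates $\mathrm{RN}_1(y)$ from $\mathrm{RN}_1(x)$, and they are equal.

*$3\Rightarrow4$.* The scale $\lambda$ is a quotient of midpoints, hence rational. Write $\lambda=c2^s$, with $c$ a quotient of positive odd integers. The image of a midpoint $M2^{j-1}$ is $cM\,2^{j+s-1}$. Comparing powers of two shows that $cM$ and $j+s$ are its odd integer and its exponent in Lemma 3.1, applied to $F_2$.

Since $p\ge2$, the coprime numbers $2^p+1$ and $2^p+3$ both occur as $M$. Hence $c$ is an integer. Equal tie directions give $cM\equiv M\pmod4$, so $c\equiv1\pmod4$.

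For large $j$ we have $j+s>e_2$, so $2^q<cM<2^{q+1}$. Taking $M=2^p+1$ and $M=2^{p+1}-1$ gives the two inequalities.

If the exponents are finite, take $M=1$ and $j=e_1$. The second inequality gives $c<2^q$, so Lemma 3.1 forces $e_1+s=e_2$.

*$4\Rightarrow3$.* Let $M2^{j-1}$ be a positive midpoint of $F_1$. Then $cM$ is odd, $cM<2^{q+1}$, and $j+s\ge e_2$. If $M>2^p$, then $cM>2^q$. Otherwise $j=e_1$, so $j+s=e_2$. In both cases the image is a midpoint of $F_2$, and $cM\equiv M\pmod4$.

*Existence.* If $k=1$, the inequalities force $1<c<3$, so no $c$ qualifies. If $k\ge2$, they define an interval that contains $2^k$. It contains an integer congruent to 1 modulo 4 if and only if it contains $2^k+1$ or $2^k-3$. Now
$$(2^k+1)(2^{p+1}-1)=2^{q+1}-2^k+2^{p+1}-1$$
is below $2^{q+1}$ exactly when $k\ge p+1$. Likewise,
$$(2^k-3)(2^p+1)=2^q+2^k-3(2^p+1)\tag{2}$$
exceeds $2^q$ exactly when $k\ge p+2$, using $p\ge2$.

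*Containment.* Let $n2^j\in F_1$ with $|n|\le2^p-1$ and $j\ge e_1$. Then $c|n|<c(2^{p+1}-1)/2<2^q$ and $j+s\ge e_2$. So $\lambda n2^j\in F_2$. ∎

**Proof of Theorem 4.2.** Write $c=2^k-3$ and $s=e_2-e_1$. First ignore the bounds, and let
$$z=\mathrm{RN}_2(\lambda x),\qquad y=z/\lambda,\qquad w=\mathrm{RN}_2(y).$$
By Theorem 4.1, $\mathrm{RN}_1(y)=\mathrm{RN}_1(x)$.

Let $m=M2^{j-1}$ be a positive midpoint of the target. The host values nearest to the midpoint $\lambda m=cM\,2^{j+s-1}$ lie at distance $2^{j+s-1}$ from it. Hence
$$|y-m|\ge2^{j-1}/c>\tfrac12\cdot2^{j-k}.$$
The points $m\pm2^{j-k}=(M2^{k-1}\pm1)2^{j-k}$ are host values, because $M2^{k-1}+1<2^q$ and $j-k\ge e_1-k\ge e_2$.

If $y>m$, then $y$ is strictly closer to $m+2^{j-k}$ than to any number at most $m$, so $w>m$. In the same way, $y<m$ gives $w<m$. Negative midpoints are symmetric. Thus $w$ and $y$ lie strictly on the same side of every midpoint, and $\mathrm{RN}_1(w)=\mathrm{RN}_1(x)$.

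*Overflow.* Note that $\lambda<1$, since $s\le-k$. There are three cases.

- If $|z|>b_2$, monotonicity gives $|\lambda x|>b_2$. Then $|x|>T$, and both sides are the infinity with the sign of $x$.
- If $|z|\le b_2<|w|$, then $|w|>T$. The common unbounded value of $\mathrm{RN}_1(w)$ and $\mathrm{RN}_1(x)$ exceeds $b_1$ in magnitude, and both sides are again that infinity.
- Otherwise neither host rounding overflows, and both sides apply the bound $b_1$ to the same value. ∎

**Proof of Proposition 4.3.** Say that a map *jumps right* at $x>0$ if it is constant on no interval $[x,x+\eta)$, and define *jumps left* likewise. If the final result is a function of the intermediate one, every jump of the final rounding at $x$ requires a jump of the intermediate rounding at $\lambda x$ on the same side.

RTZ jumps only left, and RAZ only right. RNE has jumps of both kinds, but never both at one point. RTO jumps on both sides at each positive even value. This excludes the six unsound pairings with an RTZ or RAZ intermediate, and also RNE–RTO.

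For RNE–RTZ and RNE–RAZ, both $\lambda2^j$ and $3\lambda2^j$ must be midpoints of $F_2$ for all large $j$. By Lemma 3.1, some integers $N$ and $3N$ then both lie in $(2^q,2^{q+1})$, which is impossible. ∎

### A.3 Kernel Algorithms

**Proof of Corollary 5.1.** The premises give $F_1\subseteq F_2$. The entries of $\lambda u$ lie in $F_2$ by Theorem 4.1 and $\lambda b_1<b_2$. By homogeneity, $K(\lambda u,w)=\mathrm{RN}_2(\lambda f(u,w))$. Now apply Theorem 4.2. ∎

**Proof of Theorem 5.2.** Write $v=f(x)$. At least one call is always needed.

*One call suffices.* If $r\le p$ and $q\ge2p+1$, take a safe scale $\lambda$. Then $\lambda x\in F_2^n$, and $\mathrm{RN}_1(K(\lambda x)/\lambda)=\mathrm{RN}_1(v)$.

*Two calls suffice.* In the entries marked 2 we have $k\ge3$. Put $c_+=2^k+1$ and $c_-=2^k-3$. Both are congruent to 1 modulo 4, and
$$\tfrac58\,2^k\le c_-<2^k<c_+\le\tfrac98\,2^k .$$
If $r<p$, then $c_+(2^r-1)<2^{k+1}2^{p-1}=2^q$. If $r=p=k$, then $c_+(2^r-1)=2^q-1$. So both $c_\pm x$ lie in $F_2^n$, and two calls return $\mathrm{RN}_2(c_\pm v)$.

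Let $M2^{j-1}$ be a positive midpoint, so that $2^p<M<2^{p+1}$. If $M<\frac{16}92^p$, then $2^q<c_+M<2^{q+1}$. Otherwise $\frac{10}92^q\le c_-M<2^{q+1}$. Thus $c_+$ or $c_-$ aligns each positive midpoint. By Lemma 3.2(a) and symmetry, the two answers tell us on which side of every midpoint $\mathrm{RN}_1(v)$ lies. This determines $\mathrm{RN}_1(v)$.

*A necessary call.* For the lower bounds, fix $x=(1,2^r-1,0,\dots,0)$. Given a positive midpoint $m=M2^{j-1}$, run the algorithm on $f_m(u)=m|u|_2/|x|_2$, where $|\cdot|_2$ is the Euclidean norm. We claim that it calls $K$ at some point $\pm\lambda x$ such that $\lambda$ aligns $m$.

Suppose not. The run makes finitely many calls. Choose a smooth even function $\varphi$ on the unit sphere that equals 1 in the direction of $x$ and vanishes in the direction of every call off the line $\mathbb Rx$. With $\sigma$ as in Lemma 3.2, define a homogeneous function by $\tilde f(0)=0$ and
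$$\tilde f(u)=\big(m+\sigma\eta\,\varphi(u/|u|_2)\big)\,|u|_2/|x|_2 .$$
It agrees with $f_m$ at 0 and at the calls off the line. For small $\eta>0$, Lemma 3.2(b) shows that the remaining calls also receive the same answers. The algorithm therefore gives the same output on both functions. But $\mathrm{RN}_1(\tilde f(x))=\mathrm{RN}_1(m+\sigma\eta)\ne\mathrm{RN}_1(f_m(x))$. This proves the claim.

Both $\lambda$ and $\lambda(2^r-1)$ lie in $F_2$. Hence, for every odd $M\in(2^p,2^{p+1})$, the odd part of the corresponding $\lambda$ is a positive integer $c$ with
$$c\equiv1\pmod4,\qquad 2^q<cM<2^{q+1},\qquad c(2^r-1)<2^q.\tag{3}$$

*The impossible entries.* In each case we choose an $M$ for which (3) has no solution.

- If $k\le2$, take $M=2^{p+1}-1$. Then $c=1$ gives $cM<2^q$, and $c\ge5$ gives $cM>2^{p+3}\ge2^{q+1}$.
- If $r>p$, take $M=2^p+1\le2^r-1$. Then $cM\le c(2^r-1)<2^q$.
- If $r=p$ and $3\le k<p$, take $M=2^p+1$. By (2), $c\le2^k-3$ gives $cM\le2^q$. On the other hand, $c\ge2^k+1$ gives $c(2^p-1)\ge2^q+2^p-2^k-1\ge2^q$.

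*One call does not suffice for $q\le2p$.* The first call does not depend on $f$. If it is the only call, then by the claim a single $\lambda$ aligns every positive midpoint. Theorem 4.1 gives $q\ge2p+1$. ∎

### A.4 Accuracy Without Scaling

**Proof of necessity in Theorem 6.1.** Fix a gap of a target $\mathcal A(p,e)$, and use coordinates in which it is $[0,1]$. By (1), the format $\mathcal A(p+j,e-j)$ divides it into $2^j$ equal gaps.

Let $R:[0,1]\to\{0,1\}$ be the final rounding, and put $\theta=\inf\{x:R(x)=1\}$. Since $R(0)=0$ and $R(1)=1$, the map $R$ is constant on no neighborhood of $\theta$ in $[0,1]$. Points arbitrarily near $\theta$ are sent to each endpoint, so
$$\varepsilon_1\ge\max(\theta,1-\theta)=\tfrac12+|\theta-\tfrac12| .$$

Put $a=1-\varepsilon_2$. Every mode has error at least $1/2$, so $0<a\le\frac12$. Let $j\ge g$, and let $z\in[0,1]$ be a multiple of $2^{-j}$. If $x\in[0,1]$ and $|x-z|<a2^{-j}$, the intermediate rounding to $\mathcal A(p+j,e-j)$ must send $x$ to $z$, because the other neighbor is too far away. Correctness then gives $R(x)=R(z)$. So $\theta$ lies in none of these neighborhoods, which means that $\|2^j\theta\|\ge a$ for all $j\ge g$.

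Let $t=\inf_{j\ge g}\|2^j\theta\|$, so that $a\le t\le\frac12$. Choose $j_n\ge g$ with $\|2^{j_n}\theta\|\to t$. For every $i\ge0$,
$$\|2^it\|=\lim_n\|2^{j_n+i}\theta\|\ge t .$$
If $t>\frac13$, then $\|2t\|=1-2t<t$, a contradiction. Hence $t\in\Gamma$, and $\varepsilon_2=1-a\ge1-t$.

Finally, $2^{g-1}$ is an integer, so $2^g|\theta-\frac12|\ge\|2^g\theta\|\ge t$. This gives $\varepsilon_1\ge\frac12+2^{-g}t$. ∎

For the constructions, we round negative numbers by symmetry and consider only the *dyadic intervals* $[n2^j,(n+1)2^j]$ with $n\ge0$. Two such intervals are nested or have disjoint interiors.

Choosing an interior *cut* in each dyadic interval defines a mode: round up exactly when the input is at or above the cut of its gap. If every cut has relative position in $[1-\varepsilon,\varepsilon]$, the mode has error at most $\varepsilon$.

**Lemma A.1.** *Let $F_1\subseteq F_2$ be unbounded formats. Let the final mode have cuts $\theta_I$ that are not dyadic rationals, and let the intermediate mode have cuts $\phi_J$. Suppose $\phi_J=\theta_I$ whenever a gap $J$ of $F_2$ contains the cut $\theta_I$ of a gap $I$ of $F_1$. Then the double rounding is correct.*

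*Proof.* There is nothing to prove for $x\in F_2$. Otherwise, take $x>0$ and let $J\subseteq I$ be its gaps. Its intermediate rounding $z$ is an endpoint of $J$. If $\theta_I\notin J$, all of $J$ lies on one side of $\theta_I$. If $\theta_I\in J$, it is the cut of $J$. In both cases $z\ge\theta_I$ exactly when $x\ge\theta_I$, so $z$ and $x$ have the same final rounding. ∎

**Proof of sufficiency in Theorem 6.1.** Fix $t\in\Gamma$. It is not a dyadic rational, since $\|2^it\|>0$ for all $i$.

Let $I$ be a dyadic interval with center $m_I$. Let $I^-$ and $I^+$ be the dyadic intervals of length $2^{-g}|I|$ immediately to the left and right of $m_I$. The two candidate cuts
$$m_I\pm2^{-g}t|I|$$
lie in $I^\pm$ respectively, and neither is dyadic. We select one side for each $I$, and let $\theta_I$ be its candidate, so that the following holds:

> $(*)$ The selected side of $I$ contains no cut $\theta_{I'}$ with $I'\supsetneq I$.

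*Selecting the sides.* For each $I=[0,2^j]$, select $I^+$. Every larger dyadic interval containing $I$ has the form $[0,2^i]$ with $i>j$, and its cut exceeds $2^j$. So $(*)$ holds for these intervals.

Every other dyadic interval $I$ has only finitely many ancestors that do not start at 0, so we may proceed by induction on their number. It suffices to show that at most one ancestor has its cut in $I^-\cup I^+$. That cut is not $m_I$, so one side is then free.

Suppose an ancestor $I'$ has length $2^d|I|$ with $1\le d<g$. Its center is not in the interior of $I$, and its cut lies within $2^{d-g}t|I|\le|I|/6$ of that center. Here $g\ge2$, so $I^-\cup I^+$ lies in the middle half of $I$ and misses this cut.

Next suppose that two ancestors $I'\subsetneq I''$, both of length at least $2^g|I|$, have their cuts in $I$. The selected side of $I'$ has length at least $|I|$ and shares the interior point $\theta_{I'}$ with $I$. It therefore contains $I$, and hence $\theta_{I''}$. This contradicts $(*)$ for $I'$, and the induction is complete.

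*The intermediate mode.* By the argument of the last paragraph, each dyadic interval $J$ contains the cut $\theta_I$ of at most one $I$ with $|I|\ge2^g|J|$. If there is one, set $\phi_J=\theta_I$. Otherwise let $\phi_J$ be the center of $J$.

In the first case, write $|I|=2^d|J|$ with $d\ge g\ge1$. The point $m_I$ is a multiple of $|J|$, so the relative position of $\phi_J$ in $J$ is congruent to $\pm2^{d-g}t$ modulo 1. It lies in $[t,1-t]$ because $t\in\Gamma$. So the intermediate error is at most $1-t$, and the final error is at most $\frac12+2^{-g}t$.

If $p_2\ge p_1+g$ and $e_2\le e_1-g$, then by (1) each host gap lies in a target gap at least $2^g$ times as long. Lemma A.1 shows that the double rounding is correct. ∎

**Proof of Proposition 6.2.** The cuts of the dyadic intervals of length $2^j$ form the set
$$C_j=\{N2^{j+1}/3:\ N\ge1,\ 3\nmid N\},$$
and each such interval contains exactly one point of $C_j$. Doubling $N$ shows that $C_{j+1}\subseteq C_j$. So a host gap that contains a target cut has that point as its own cut, and Lemma A.1 applies.

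Conversely, any mode with the stated property, paired with itself, is a rule with one guard bit. By Theorem 6.1, its error is at least $2/3$. ∎
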